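# LoopKV: Order-Optimal Competitive KV Cache Clustering in Closed Loop with Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

KV cache clustering keeps a language model within a memory budget by merging tokens into centroids as they arrive. These merges cannot be undone. Decoding is also a closed loop: each new token is computed from the compressed cache, so it depends on the compressor's earlier random choices. We determine, up to constant factors, how close such a compressor can stay to offline $k$-means.

Our algorithm, *LoopKV*, only merges, keeps at most $m$ clusters, and stores $O(m)$ auxiliary points and numbers. Suppose every token is chosen with full knowledge of its state. For every $k\le m$, its expected cost is still $O\big(m/(m-k+1)\big)$ times the expected optimal cost with $k$ centers. With probability at least $1-ne^{-m}$, this ratio holds on all of the first $n$ prefixes. A matching lower bound holds for every merge-only algorithm.

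The upper bound is valid in every metric space and for every fixed power $p\ge1$ of the distance. It yields one-pass constant-factor algorithms for metric $k$-median and $k$-means on adaptive streams, with $O(k+\log(n/\eta))$ stored points and failure probability $\eta$. For bounded logits and a fixed query distribution, the same ratio governs the KL error of the attention weights.

## 1 Introduction

The Key-Value (KV) cache of a language model grows with the context, and merging similar tokens is a direct way to cap its size. CentroidKV (Hu et al., 2026) does this online. It replaces each cluster by a mean key, a mean value and a degree, and it merges further whenever the budget is exceeded. Its authors propose this as a cheap substitute for K-means. Their theorem concerns how to split a chunk before matching, and it does not bound the quality of the resulting clusters. This leaves a basic question: **can irreversible online merging, in memory proportional to the budget, compete with the best offline clustering?**

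The setting differs from ordinary streaming in one important way. Standard randomized clustering algorithms are analyzed on a stream fixed in advance, so the optimal centers are independent of the coins. During decoding, the coins determine the cache, the cache determines the next tokens, and those tokens determine the optimal centers. Existing remedies pay factors that grow with the stream length or the spread of the data.

We answer the question with a competitive ratio and a number of stored points that depend on neither. Our contributions are as follows.

- **The optimal closed-loop ratio in linear memory.** With $m$ clusters and $O(m)$ stored points, LoopKV is $O(m/(m-k+1))$-competitive in expectation against $k$ offline centers (Theorem 1). The ratio is a constant when, for example, $k\le0.9m$. No merge-only algorithm has a better order, even with unlimited memory (Theorem 2).
- **Sampling that tolerates feedback.** We give a variant of Meyerson's facility location algorithm whose guarantee holds for all sets of centers and all times at once. The only slack is one random variable with an exponential tail (Theorem 3). The centers may therefore depend on the coins in any way.
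- **Consequences.** We obtain robust streaming clustering with $O(k+\log(n/\eta))$ points in general metrics (Corollary 4). We also obtain a competitive bound on attention error for bounded logits and a fixed query distribution (Corollary 5).

## 2 Related Work

**KV Cache Compression.** CentroidKV adapts the token merging of Bolya et al. (2022). ClusterKV (Liu et al., 2024) runs K-means but retains the full cache. Worst-case bounds for approximating attention are given by Liberty et al. (2026) and Chen et al. (2026). Our benchmark is the best clustering of the context that was actually generated.

**Merge-Only Clustering.** The model is due to Charikar et al. (1997). For $k$-median, Charikar and Panigrahy (2001) proved an $\Omega(k)$ deterministic lower bound with exactly $k$ clusters. Theorem 2 is an elementary budgeted bound of the same kind. Fotakis (2006) achieved a constant ratio with $O(k)$ clusters, without a memory restriction. Moseley et al. (2023) achieved ratio $O(k^53^k)$ with $k$ irrevocable labels, relative to a given bound on the optimum. Our ratio has the same form as the paging ratio of Sleator and Tarjan (1985).

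**Streaming and Adaptive Inputs.** For streams fixed in advance, Braverman et al. (2011) obtain a constant factor with $O(k\log n)$ points. On Euclidean grids, Cohen-Addad et al. (2025) obtain accurate coresets in a number of words independent of $n$.

For adaptive streams, merge-and-reduce is robust with polylogarithmic overhead in $n$ (Braverman et al., 2021), and Guo et al. (2026) handle Euclidean grids with deletions. The closest work is that of Cohen et al. (2026), who analyze Meyerson's sketch under adaptivity. For aspect ratio $\Delta$, their clustering algorithm has approximation factor $O(\log\Delta/\log\log\Delta)$ and uses $O(k\log^2n)$ words times a factor depending on $\Delta$. Corollary 4 improves both bounds. Our adversary is the white-box adversary of Ajtai et al. (2022).

**Ideas We Build On.** The opening rule is from Meyerson (2001), the rising price from Charikar et al. (2003), and reservoir sampling is as in Vitter (1985). Ben-Eliezer and Yogev (2020) analyze adaptive sampling with martingales. Separated heavy balls serve as certificates in Mettu and Plaxton (2003) and Moseley et al. (2023), and shrinking replacement balls appear in Fotakis (2006). The main new ingredients are the refresh rule of Section 5.2 and its analysis, which is uniform over all center sets.

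## 3 Preliminary

**Clustering.** Tokens $x_1,x_2,\dots$ lie in a metric space with distance $d$. Fix $p\ge1$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $p$. For a finite nonempty set $S$ of points, let
$$\phi_t(S)=\sum_{i\le t}d(x_i,S)^p,\qquad \mathrm{OPT}_k(t)=\inf_{|S|\le k}\phi_t(S).$$
The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

A *merge-only algorithm with budget $m$* maintains a partition $P_t$ of $\{1,\dots,t\}$ into at most $m$ clusters. Each cluster of $P_t$ must be a union of members of $P_{t-1}\cup\{\{t\}\}$. Every cluster has a representative point, and $\mathrm{cost}_t$ is the sum of the $p$-th powers of the distances from tokens to their representatives. For Euclidean keys and $p=2$, replacing representatives by centroids can only reduce this cost.

We count memory in stored points and real numbers. Distances can be evaluated only among stored points and the current token.

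**Closed-loop streams.** A stream is *closed-loop* if $x_t$ may depend arbitrarily on earlier tokens, on all coins tossed before step $t$, and on independent randomness. The coins of step $t$ are tossed after $x_t$ is fixed. Keys produced by decoding from the compressed cache form such a stream.

**Attention.** Consider one head with keys $x_i$ and values $v_i$, and absorb the scaling into the query $q$. For a partition $P$, let $\bar x_i$ be the key centroid of the cluster containing $i$. Define
$$\alpha_i=\frac{e^{q\cdot x_i}}{Z},\qquad \hat\alpha_i=\frac{e^{q\cdot\bar x_i}}{\hat Z},$$
where $Z$ and $\hat Z$ normalize the weights. Exact attention is $\sum_i\alpha_iv_i$. Attention over centroids with the log-degree bias of CentroidKV equals $\sum_i\hat\alpha_iv_i$.

For a distribution $\mathcal Q$ of queries with finite second moments, let
$$\mathcal L(P)=\mathbb E_{q\sim\mathcal Q}\,\mathrm{KL}(\hat\alpha\,\|\,\alpha).$$
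If all values have norm at most one, Pinsker's inequality bounds the mean squared output error by $2\mathcal L(P)$.

## 4 Observations

**Observation 1. Merging the closest pair is not competitive at any budget.**

Let $m\ge2$ and $p=2$. On the line, send the tokens $10,20,\dots,10(m-1)$, followed by $n$ tokens alternating between $0$ and $1$. Suppose the two closest centroids are merged whenever the budget is exceeded. All the alternating tokens then enter one cluster, at cost about $n/4$. The two centers $0$ and $1$ cost at most $100m^3$, whatever $n$ is. A competitive algorithm must notice small errors that recur. This motivates opening clusters at random, at a rate proportional to the error.

**Observation 2. A sample can be certified by the tokens that precede it.**

In a closed loop, a sampled token need not be typical with respect to the optimal centers, because later tokens can move those centers. Its distances to *earlier* tokens, however, are fixed before its coin is tossed. If it is close to many earlier tokens, the triangle inequality makes it close to every center set that serves those tokens well. This motivates sampling only from the second half of a block, so that the first half can certify the sample.

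## 5 Method

### 5.1 Overall Pipeline

LoopKV has two levels. A randomized *summary* holds $O(m)$ weighted points that stand in for the past. A deterministic *slot system* reads the summary and decides which cache entries to merge.

In the KV application, centroids and degrees are updated by degree-weighted averaging, as in CentroidKV. Attention reads at most $m$ entries. The summary contains no values and is never read by attention.

The algorithm uses parameters $B$, $M$ and $\Lambda$, fixed in Appendix A. The numbers $B$, $M/m$ and $\Lambda$ depend only on $p$. The algorithm does not need to know $k$ or the stream length.

### 5.2 Seeding with Refreshed Anchors

The basic procedure runs at a fixed price $f>0$. Each entry has a degree and a stored token called its *anchor*. The tokens that join an entry are divided into blocks of doubling length.

> **Algorithm 1: Seed($f$).** Start with no entries. On receiving $x$:
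>
> 1. Let $\delta$ be the smaller of $f^{1/p}$ and the distance from $x$ to the nearest anchor.
> 2. With probability $\delta^p/f$, **open** an entry with anchor $x$, degree $1$, account $e=0$, and an empty block of length $w=2\lceil(8p)^pBf/\delta^p\rceil$. End the step.
> 3. Otherwise $x$ **joins** the entry with the nearest anchor $a$, whose degree increases by one. If that entry is frozen, end the step.
> 4. Count $x$ in the entry's current block. If $x$ is the $i$-th token of the second half, store it as the block's sample with probability $1/i$, replacing the previous sample.
> 5. If the block is now complete, with sample $y$, add $w\,d(a,y)^p$ to $e$. If $e\le Bf$, **refresh**: set $a\leftarrow y$ and $w\leftarrow2w$, and start a new block. Otherwise **freeze** the entry, keeping its anchor permanently.

Each entry stores at most two points. Let $N_t$ be the number of entries after $t$ tokens, and let $D_t=\sum_{i\le t}\delta_i^p$.

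### 5.3 Maintaining the Summary

The summary consists of an archive and the entries of the current run of Seed. At first the price is $0$, and the archive stores the distinct tokens with their multiplicities. When it reaches $3M$ entries, set $f_1$ to the $p$-th power of their minimum distance.

Phase $j$ runs Seed($f_j$) from an empty state until its counters satisfy $N+D/f_j\ge M$. Its entries, of which there are at most $M$, then move to the archive.

If the archive now has $3M+b$ entries with $b>0$, perform $b$ merges on disjoint pairs, each time taking the cheapest pair of untouched entries. A pair with anchors $a,a'$ and degrees $n\le n'$ costs $n\,d(a,a')^p$, and the merged entry keeps the anchor $a'$. Let $G_j$ be the total cost of these merges. The next price is
$$f_{j+1}=\max\{2f_j,\;G_j/M\}.$$

Let $f(t)$ be the price after step $t$, and let $y_t(i)$ be the anchor then representing token $i$. The *travel* $L_i(t)$ is the length of the path $x_i,y_i(i),y_{i+1}(i),\dots,y_t(i)$.

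### 5.4 KV Cache Compression

A *slot* is a closed ball with center $a_j$ and radius $r_j$, together with a possibly empty cluster represented by $a_j$. The slot system has its own price $F$. Define
$$\rho(x)=\min_j\big(d(x,a_j)+r_j\big),\qquad r(x)=\min\{F^{1/p},\rho(x)/8\},$$
with $\rho=\infty$ if there are no slots. A summary anchor $y$ is *due* if the summary entries within distance $r(y)/8$ of $y$ have total degree at least $F/r(y)^p$.

To **settle**, repeat the following while some anchor $y$ is due. If $y$ lies in the ball of a slot, replace a smallest such ball by the ball with center $y$ and radius $r(y)$, keeping its cluster. Otherwise create a slot with that ball. Stop with an *overflow* if there are $m+1$ slots.

To **restart**, set the clusters of $P_{t-1}$ aside. Multiply $F$ by $\Lambda$, delete all slots, and settle. Repeat this until $F\ge f(t)$ and no overflow occurs. Then place each old cluster, with old representative $\mu$, in a slot attaining $\rho(\mu)$.

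> **Algorithm 2: LoopKV, step $t$.**
>
> 1. Add $x_t$ to the summary.
> 2. Settle. If this overflows, or if $F<f(t)$, restart.
> 3. Place token $t$ in a slot attaining $\rho(x_t)$.

Everything placed in one slot is merged. While there are at most $m$ distinct tokens, steps 2 and 3 are replaced by grouping equal tokens, at zero cost. When the $(m+1)$-st distinct token arrives, step 2 sets $F$ to the $p$-th power of the minimum distance among these tokens and restarts.

## 6 Guarantees

All proofs are in Appendix A.

**Theorem 1.** *Fix $p\ge1$. In every metric space, LoopKV is merge-only with budget $m$ and stores $O(m)$ points and numbers. On every closed-loop stream and for every $n$, the following hold.*

*(a) For every $1\le k\le m$,*
$$\mathbb E\,\mathrm{cost}_n\lesssim\frac{m}{m-k+1}\,\mathbb E\,\mathrm{OPT}_k(n).$$

*(b) With probability at least $1-ne^{-m}$, for all $t\le n$ and all $1\le k\le m$,*
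$$\mathrm{cost}_t\lesssim\frac{m}{m-k+1}\,\mathrm{OPT}_k(t).$$

**Theorem 2.** *Consider any merge-only algorithm with budget $m$. It may be randomized, have unlimited memory, and use arbitrary representatives. There is a closed-loop stream in Euclidean $\mathbb R^{m+1}$ such that, on every run, for all $n\ge2m$ and $1\le k\le m$,*
$$\mathrm{cost}_n\ge2^{-p-2}\,n\ge2^{-p-2}\,\frac{m+1}{m-k+1}\,\mathrm{OPT}_k(n).$$

The main step toward Theorem 1 is the following statement about Algorithm 1.

**Theorem 3.** *Run Seed($f$) on a closed-loop stream in any metric space, with $B$ sufficiently large in terms of $p$. There is a random variable $\xi\ge0$ with $\Pr(\xi>\lambda)\le6e^{-\lambda}$ for all $\lambda\ge0$ such that, for all $t$ and all finite nonempty $S$ simultaneously,*
$$fN_t+D_t\lesssim\phi_t(S)+f|S|+f\xi .$$

**Corollary 4.** *Fix $p\ge1$. Given $k$, $n$ and $\eta\in(0,1)$, there is a one-pass algorithm that stores $O(k+\log(n/\eta))$ points and numbers and reports at most $k$ centers after each token. On every closed-loop stream in any metric space, with probability at least $1-\eta$, these centers have cost $O(\mathrm{OPT}_k(t))$ for all $t\le n$.*

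Randomness is necessary in Corollary 4, even though the adversary sees every past coin. Chang (2018) proved that, for each integer $h\ge2$ and each $\varepsilon>0$, no deterministic algorithm with $o(n^{1+1/(h-1)})$ distance queries approximates metric $1$-median within $2h-\varepsilon$. A one-pass algorithm that stores $O(\log n)$ points makes only $O(n\log n)$ distinct queries.

**Corollary 5.** *Fix a query distribution $\mathcal Q$. Run LoopKV with $p=2$ and $d(x,y)^2=\mathbb E_{q\sim\mathcal Q}(q\cdot(x-y))^2$, identifying keys at distance zero. Suppose the keys form a closed-loop stream and $|q\cdot x_i|\le\beta$ for all $i$ and $\mathcal Q$-almost all $q$. With probability at least $1-ne^{-m}$, for all $t\le n$ and $1\le k\le m$,*
$$\mathcal L(P_t)\lesssim e^{4\beta}\,\frac{m}{m-k+1}\,\min_{|P|\le k}\mathcal L(P).$$
*The order $m/(m-k+1)$ is necessary for merge-only algorithms already when $\beta=1$ and the dimension is $m+1$.*

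## 7 Conclusion and Limitations

On closed-loop streams, the best competitive ratio of merge-only clustering is $\Theta(m/(m-k+1))$, and $O(m)$ stored points suffice to attain it.

The result is theoretical, and we report no experiments. The constants are large, including the one in the auxiliary memory. LoopKV compares each token with all current anchors, so it does not have the speed of chunked matching. The attention bound concerns one head and grows exponentially with the logit bound. The benchmark is evaluated on the generated context, so we do not bound how far that context departs from the output of an uncompressed model. Finally, Theorem 2 uses feedback, and we make no optimality claim for streams fixed in advance.

## Appendix A: Theoretical Results and Proof

### A.1 A Packing Lemma

Both levels of the algorithm rely on the following bound. It sums over all distance scales without paying for their number.

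**Lemma A.1.** *Let $T$ be a finite set of points and let $A\ge2$. Consider finitely many triples $(s_i,s_i',R_i)$, where $s_i,s_i'\in T$, each $R_i$ is an integer power of two, and $d(s_i,s_i')\le AR_i$. Suppose that for every $u\in T$ and every $R$,*
$$\#\{i:R_i=R,\ d(s_i,u)\le R/A\}\le H/R^p.$$
*Then $\sum_id(s_i,s_i')^p\le C(p,A)\,H|T|$.*

*Proof.* Order $T$ by farthest-first traversal. Let $T_r$ consist of the first point and all points whose distance to their predecessors exceeds $r$. These sets are nested. Distinct points of $T_r$ are more than $r$ apart, and every point of $T$ is within $r$ of $T_r$.

Fix a power of two $\ell$, put $r=\ell/A^2$, and consider the triples with $\ell\le d(s_i,s_i')<2\ell$. They have $R_i\ge\ell/A$, so $r\le R_i/A$. For a given $u\in T_r$, those with $d(s_i,u)\le r$ therefore contribute at most
$$(2\ell)^p\sum_{R\ge\ell/A}H/R^p\le2(2A)^pH,$$
where the sum is over powers of two.

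Call $u$ *active* if there is such a triple. Choose a partner $u'\in T_r$ within $r$ of its $s_i'$. Since $r\le\ell/4$, we have $0<d(u,u')\le3\ell$. Active points in $T_{6\ell}$ therefore have distinct partners, all outside $T_{6\ell}$. Hence there are at most $2|T_r\setminus T_{6\ell}|$ active points.

Each point lies in $T_{\ell/A^2}\setminus T_{6\ell}$ for at most $1+\log_2(6A^2)$ values of $\ell$. Summing over $\ell$ proves the lemma. ∎

### A.2 Proof of Theorem 3

Rescale so that $f=1$. Take $B\ge4$, and put $\varepsilon=B^{-2}$ and $K=\sqrt B$. Within this proof, constants in $\lesssim$ do not depend on $B$, while $C_B$ denotes constants depending on $B$ and $p$. We omit the time index. For a set $U$ of tokens, let $c(U)=\sum_{i\in U}\delta_i^p$ be its *cost*, and let $N(U)$ be the number of its tokens that open an entry.

**Step 1. Anchors stay near their origin.** Suppose token $i$ opens an entry, with block lengths $w_\ell=2^\ell w_0$. The refresh after block $\ell$ moves the anchor by at most $(B/w_\ell)^{1/p}$. Since $\sum_{\ell\ge0}2^{-\ell/p}\le2p$, the total movement is at most
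$$2p\,(B/w_0)^{1/p}\le\delta_i/4. \tag{1}$$

**Step 2. Supports and loads.** If $\delta_i>0$, let the *scale* $R_i$ be the power of two with $R_i\le\delta_i<2R_i$. Define the *support* and *load* of token $i$ by
$$U_i=\{l\le i:\ R_l=R_i,\ d(x_l,x_i)\le\varepsilon R_i\},\qquad h_i=|U_i|R_i^p.$$
Both are determined before the coins of step $i$. Call $i$ *light* if $h_i\le1/B$. A *clump* is a set of tokens with a common scale $R$ and diameter at most $\varepsilon R$. We use two facts.

(i) A clump of scale $R$ contains at most $h/R^p$ tokens of load at most $h$, and they cost at most $2^ph$. Indeed, the support of the last such token contains all of them.

(ii) Distinct opening tokens have disjoint supports, and a clump contains at most one opening token. Otherwise there are opening tokens $i<i'$ of the same scale $R$ with $d(x_i,x_{i'})\le2\varepsilon R$. Then (1) gives $\delta_{i'}\le2\varepsilon R+\delta_i/4<R$, a contradiction.

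Since $h_i\le c(U_i)$, fact (ii) shows that at most $D/h$ opening tokens have load above $h$.

**Step 3. Six supermartingales.** This is the only probabilistic step, and it does not involve $S$.

Let $U$ be a set of tokens in which membership is determined before the token's opening coin. Both
$$2^{N(U)}e^{-c(U)}\qquad\text{and}\qquad2^{-N(U)}e^{c(U)/2}$$
are supermartingales, because a coin of bias $\pi$ satisfies $1+\pi\le e^\pi$ and $1-\pi/2\le e^{-\pi/2}$. We use the first for the set of all tokens and for the light tokens. We use the second for $\{h_i>K\}$ and for $\{h_i>B\}$.

Next, give each token that joins the second half of a block a score $\theta_i\in[0,1]$, determined before its sampling coin. Let $w(i)$ be the length of its block. For a block $b$ of length $w$ whose second half has received $j$ tokens, let $Y_b$ be $2j/w$ times the score of its current sample, with $Y_b=0$ if $j=0$. The sampling coin of token $i$ increases $Y_b$ by exactly $2\theta_i/w(i)$ in conditional expectation. Hence
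$$\prod_b(1+Y_b)\cdot\exp\Big(-\sum_i2\theta_i/w(i)\Big)$$
is a supermartingale. We use it with the two scores
$$\min\{1,\,w(i)\delta_i^p/B\}\qquad\text{and}\qquad\min\{1,\,w(i)\nu_i/B\},$$
where $\nu_i$ is the average of $d(x_i,x_l)^p$ over the tokens $l$ in the first half of the same block.

All six processes are positive and start at $1$. Let $e^\xi$ be their joint supremum over all times. Ville's maximal inequality and a union bound give $\Pr(\xi>\lambda)\le6e^{-\lambda}$.

Taking logarithms of the first four and using Step 2, we obtain at all times
$$N\le2D+2\xi,\qquad N(\text{light})\le2c(\text{light})+2\xi, \tag{2}$$
$$c(\{h_i>h\})\le2D/h+2\xi\qquad\text{for }h\in\{K,B\}. \tag{3}$$

For the last two, use $\ln(1+Y)\ge Y/2$ on $[0,1]$. The samples of the complete blocks then have total score at most $4\sum_i\theta_i/w(i)+2\xi$. Under the first score, each frozen entry contributes at least $1$ to this total. So the number $N_{\rm fr}$ of frozen entries satisfies
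$$N_{\rm fr}\le4D/B+2\xi. \tag{4}$$
Under the second score, writing $w_b$ for the length of block $b$,
$$\sum_{b\text{ complete}}\min\{B,\,w_b\,\nu_{\mathrm{sample}(b)}\}\le4\sum_i\nu_i+2B\xi. \tag{5}$$

The rest of the proof is deterministic. Fix any outcome, any time and any $S$, and put $Q=\phi(S)+|S|+\xi$.

**Step 4. Irregular tokens.** Let $s_i$ be a point of $S$ nearest to $x_i$. A token with $\delta_i>0$ is *regular* if

- $\delta_i<1$,
- $d(x_i,s_i)\le\varepsilon R_i/4$, and
- no $s\in S$ satisfies $\varepsilon R_i/4<d(s,s_i)\le5R_i$.

Let $I$ be the set of the other tokens with $\delta_i>0$. We bound its cost in four parts.

Tokens with $d(x_i,s_i)>\varepsilon R_i/4$ cost at most $(8/\varepsilon)^p\phi(S)$. Tokens of load above $B$ are bounded by (3).

Among the remaining tokens of $I$, those with $\delta_i=1$ and a common $s_i$ form a clump. By (i), these cost at most $2^pB|S|$ in total.

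Each token still left has a point $s_i'\in S$ with $\varepsilon R_i/4<d(s_i,s_i')\le5R_i$. Apply Lemma A.1 with $T=S$ and $A=5/\varepsilon$. The tokens of scale $R$ with $d(s_i,u)\le R/A$ lie within $\varepsilon R/2$ of $u$, so they form a clump. By (i), the hypothesis holds with $H=B$. Since $\delta_i\le(8/\varepsilon)\,d(s_i,s_i')$, these tokens cost at most $C_B|S|$. Altogether,
$$c(I)\le2D/B+C_BQ. \tag{6}$$

**Step 5. Regular tokens in one block.** Treat the life of an entry after it freezes as one more block, of unlimited length. Every block is then a *first* block, a *refreshed* block (one that begins with a refresh), or a *frozen* block.

Attach each token with $\delta_i<1$ to the block in progress at its nearest entry when it arrives, whether it joins or opens. Block $b$ has a fixed anchor $a_b$. Let $z_b\in S$ be nearest to $a_b$. If $b$ is not frozen, define
$$g_b=w_b\,d(a_b,S)^p.$$

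Let $i$ be a regular token attached to $b$. Then $d(s_i,z_b)\le2d(a_b,s_i)\le5R_i$. Regularity forces $d(s_i,z_b)\le\varepsilon R_i/4$, so
$$d(x_i,z_b)\le\varepsilon R_i/2. \tag{7}$$
In particular, $|\delta_i-d(a_b,S)|\le\varepsilon\delta_i/2$. The regular tokens attached to $b$ therefore have at most two scales, and by (7) they form at most two clumps.

If $b$ is not frozen, fact (ii) shows that there are at most $w_b+2$ such tokens. Each has $\delta_i\le2d(a_b,S)$. Let $c_b(h)$ be the cost of the regular tokens attached to $b$ with load at most $h$. We conclude that
$$c_b(h)\lesssim h\ \text{ for every block},\qquad c_b(h)\lesssim g_b\ \text{ if $b$ is not frozen}. \tag{8}$$

**Step 6. Refreshed blocks.** Let $\Psi$ be the sum of $d(x_i,z_b)^p$ over all attached tokens, each with its own block $b$. Every attached token satisfies $d(x_i,z_b)\le2\delta_i+d(x_i,S)$. Using (7) for regular tokens and (6) for the others,
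$$\Psi\lesssim\varepsilon^pD+c(I)+\phi(S)\lesssim D/B+C_BQ.$$
The triangle inequality through $z_b$, applied within each block, gives $\sum_i\nu_i\lesssim\Psi$.

Suppose a refreshed block $b'$ follows block $b$. Its anchor is $x_i$ for $i=\mathrm{sample}(b)$. Average the inequality $d(x_i,S)^p\lesssim d(x_i,x_l)^p+d(x_l,S)^p$ over the first half of $b$. This gives
$$g_{b'}\lesssim w_b\nu_i+\sum_{l\text{ in the first half of }b}d(x_l,S)^p.$$
Together with (5),
$$\sum_{b\text{ refreshed}}\min\{B,g_b\}\lesssim D/B+C_BQ. \tag{9}$$

**Step 7. First blocks.** There are at most $2N$ first or frozen blocks. Apply (8) with $h=1/B$, and then (2), (6) and (9):
$$c(\text{light})\lesssim c(I)+N/B+\sum_{b\text{ refreshed}}\min\{B,g_b\}\lesssim D/B+C_BQ.$$
By (2) and (4),
$$N(\text{light})+N_{\rm fr}\lesssim D/B+C_BQ. \tag{10}$$

Now let $b$ be the first block of an entry opened by a token $i$ that is not light. Then $w_b\lesssim B/R_i^p$ and $|U_i|R_i^p>1/B$. Averaging $d(x_i,S)^p\lesssim(\varepsilon R_i)^p+d(x_l,S)^p$ over $l\in U_i$ gives
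$$g_b\lesssim B\varepsilon^p+B^2\sum_{l\in U_i}d(x_l,S)^p.$$
The supports are disjoint by (ii). Summing over these first blocks,
$$\sum_bg_b\lesssim N/B+B^2\phi(S)\lesssim D/B+C_BQ. \tag{11}$$

**Step 8. Closing the estimate.** We have
$$D\le c(I)+c(\{h_i>K\})+\sum_bc_b(K).$$
For frozen blocks and for first blocks opened by light tokens, use $c_b(K)\lesssim K$ and (10). For all other blocks, use (8), (9) and (11). With (3) and (6), this gives
$$D\le C\Big(\frac1K+\frac KB\Big)D+C_BQ=\frac{2C}{\sqrt B}\,D+C_BQ,$$
where $C$ depends only on $p$. Fix $B\ge\max\{4,16C^2\}$. Then $D\le2C_BQ$, and (2) bounds $N$. ∎

From here on $B$ is fixed, so constants may depend on it.

### A.3 The Summary

**Lemma A.2.** *For a suitable $M=O(m)$, every closed-loop stream satisfies the following.*

*(a) On every run and at every time, $\sum_{i\le t}L_i(t)^p\lesssim Mf(t)$.*

*(b) $\mathbb E\,Mf(n)\lesssim\mathbb E\,\mathrm{OPT}_m(n)$.*

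*(c) With probability at least $1-ne^{-m}$, we have $Mf(t)\lesssim\mathrm{OPT}_m(t)$ for all $t\le n$.*

*Proof.* Let $M\ge m$ be an integer. Constants in this proof do not depend on $M$.

Consider an entry of Seed($f$). Let $\Delta_\ell$ be the distance moved at the refresh after block $\ell$, or zero if there is none. The account ensures $\sum_\ell w_\ell\Delta_\ell^p\le Bf$. By Minkowski's inequality,
$$\Big(\sum_\ell w_\ell\Big(\sum_{s\ge0}\Delta_{\ell+s}\Big)^p\Big)^{1/p}\le\sum_{s\ge0}2^{-s/p}(Bf)^{1/p}\lesssim f^{1/p}.$$
A token $i$ in block $\ell$ travels at most $\delta_i+\sum_{s\ge0}\Delta_{\ell+s}$ during the phase. An opening token, or one that joins a frozen entry, travels at most $\delta_i$.

So the $p$-th powers of the travel within phase $j$ sum to $O(D+f_jN)$. This is $O(Mf_j)$, because $N+D/f_j\le M+2$ throughout the phase. For the archive merges that end the phase, the corresponding sum is $G_j\le Mf_{j+1}$. Prices at least double, so Minkowski's inequality across phases proves (a). The same argument shows that, just before those merges, $\sum_iL_i^p\lesssim Mf_j$.

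We next bound the prices. Around the first $3M$ distinct tokens, the open balls of radius $f_1^{1/p}/2$ are disjoint. Any $m$ centers miss at least $2M$ of them. Hence, from that time on,
$$Mf_1\lesssim\mathrm{OPT}_m(t). \tag{12}$$

Suppose phase $j$ has ended by time $t$, and let $|S|\le m$. Just before its archive merges, let $\Gamma$ be the sum over entries of the degree times $d(\text{anchor},S)^p$. Then $\Gamma\lesssim\phi_t(S)+Mf_j$.

Before each merge, at least $2M$ entries are untouched. They contain at least $(2M-m)/2\ge M/2$ disjoint pairs whose two members share a nearest point of $S$. These pairs have total cost $O(\Gamma)$, so the cheapest pair costs $O(\Gamma/M)$. There are at most $M$ merges, so $G_j\lesssim\Gamma$. Thus
$$Mf_{j+1}\le C_1\big(Mf_j+\mathrm{OPT}_m(t)\big). \tag{13}$$

Apply Theorem 3 to phase $j$, conditionally on the history before it, and call its slack variable $\xi_j$. Since the phase ended,
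$$Mf_j\le C_2\big(\mathrm{OPT}_m(t)+f_j(m+\xi_j)\big). \tag{14}$$
We may assume $C_1,C_2\ge1$. Set $M=\lceil16C_1C_2\rceil m$.

For (c), at most $n$ phases end by time $n$. All of them have $\xi_j\le m+2$, except with probability at most $6ne^{-m-2}\le ne^{-m}$. In that case (14) gives $Mf_j\le2C_2\mathrm{OPT}_m(t)$. Now (12) and (13) give (c).

For (b), assume $\mathbb E\,\mathrm{OPT}_m(n)<\infty$. Iterating (12) and (13) shows that $\mathbb Ef(n)<\infty$. Let $J$ be the phase in progress after step $n$, with $J=0$ if none has begun. By (12)–(14),
$$Mf(n)\le C\,\mathrm{OPT}_m(n)+C_1C_2\sum_{j\le J}f_j(m+\xi_j).$$
The event $\{j\le J\}$ and the price $f_j$ are determined before phase $j$ tosses any coin. The conditional mean of $\xi_j$ is at most $1+\ln6<3$. Also $\sum_{j\le J}f_j\le2f(n)$. The last term therefore has expectation at most $8C_1C_2\,m\,\mathbb Ef(n)\le\frac12M\,\mathbb Ef(n)$. Rearranging proves (b). ∎

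### A.4 The Slots and the Proof of Theorem 1

The three lemmas in this section hold on every run.

**Lemma A.3.** *Two slots with radii $r\ge r'$ have centers at distance at least $r/2+2r'$. Until the next restart, all later centers of a slot with center $a$ and radius $r$ lie within $4r/3$ of $a$.*

*Proof.* If $(y,r)$ replaces $(a_j,r_j)$, then $d(y,a_j)\le r_j$ and $r\le\rho(y)/8\le r_j/4$. Summing a geometric series proves the second claim.

For the first, suppose $(y,r)$ is installed. Let $(a_l,r_l)$ be another slot, and put $\Delta=d(y,a_l)$.

If $\Delta>r_l$, then $r\le\Delta/4$. Both $\max(r,r_l)/2$ and $2\min(r,r_l)$ are then at most $\Delta/2$.

If $\Delta\le r_l$, then $y$ replaced a ball with $r_j\le r_l$. By induction, $\Delta\ge r_l/2+2r_j-r_j\ge r_l/2+2r$. ∎

Every installed radius is at least $(F/t)^{1/p}$, and each replacement shrinks a radius by a factor of at least four. So settling terminates.

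**Lemma A.4.** *Whenever $F$ is about to be multiplied by $\Lambda$ during step $t$, it satisfies, for every $1\le k\le m$,*
$$(m-k+1)F\lesssim\mathrm{OPT}_k(t)+mf(t).$$

*Proof.* If $F<f(t)$, this is immediate. For the initial value of $F$, it follows from disjoint balls as in (12). The remaining case is an overflow at price $F$.

Let $|S|\le k$. By Lemma A.3, the $m+1$ balls with centers $a_j$ and radii $r_j/4$ are disjoint. At least $m-k+1$ of them contain no point of $S$. Call these slots *missed*.

Let $W_j$ be the set of tokens whose summary anchor was within $r_j/8$ of $a_j$ when the current ball of slot $j$ was installed. Since $a_j$ was due, $|W_j|\,r_j^p\ge F$.

Fix a token $i$. Consider the path that starts at its nearest point of $S$, goes to $x_i$, and then follows its summary anchors. This path starts outside the quarter-radius balls of all missed slots. For each missed slot with $i\in W_j$, it reaches a point within $r_j/8$ of $a_j$. Choose one such visit for each of these slots. By disjointness, the visit to slot $j$ is at distance at least $r_j/8$ from the previous chosen visit, or from the start if it is the first. Hence
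$$\sum_{j\text{ missed}:\ i\in W_j}r_j\le8\big(d(x_i,S)+L_i(t)\big).$$
Use $\sum r_j^p\le(\sum r_j)^p$ and sum over $i$. This gives
$$(m-k+1)F\lesssim\phi_t(S)+\sum_iL_i(t)^p.$$
Lemma A.2(a) completes the proof. ∎

In particular, every restart terminates.

**Lemma A.5.** *For a suitable constant $\Lambda\ge2$, we have $\mathrm{cost}_t\le\Lambda mF$ at the end of every step once slots are in use.*

*Proof.* Let $t_0\le t$ be the step of the latest restart. For $i<t_0$, let $\mu_i$ be the representative of token $i$ in $P_{t_0-1}$. For $i\ge t_0$, let $\mu_i=x_i$. Token $i$ was placed in its present slot at step $\tau_i=\max(i,t_0)$, and that slot attained $\rho(\mu_i)$.

Let $\rho_i$ be the value of $\rho(x_i)$ at the end of step $\tau_i$. It is finite, since with no slots every anchor is due. Let $R_i$ be the power of two with $R_i\le\rho_i<2R_i$, and let $b_i$ be the center of the slot at time $t$. Since $\rho$ is 1-Lipschitz, Lemma A.3 gives
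$$d(x_i,b_i)\le\tfrac43\big(\rho_i+2d(x_i,\mu_i)\big). \tag{15}$$

Put $\sigma_i=L_i(t)+d(x_i,\mu_i)$ and $A=512$. Since $F\ge f(t)$, Lemma A.2(a) gives
$$\sum_i\sigma_i^p\lesssim mF+\mathrm{cost}_{t_0-1}.$$
If $\sigma_i>R_i/A$, then (15) gives $d(x_i,b_i)\lesssim\sigma_i$.

For the other tokens, we apply Lemma A.1 to the triples $(y_t(i),b_i,R_i)$. Let $T$ consist of the summary anchors and slot centers at time $t$, so that $|T|\lesssim m$. By (15), $d(y_t(i),b_i)\le4R_i$.

To check the counting hypothesis, fix $u\in T$ and $R$. Let $V$ be the set of these tokens with $R_i=R$ and $d(y_t(i),u)\le R/A$, and suppose it is nonempty. Choose $i\in V$ with the largest $\tau_i$, and consider the end of step $\tau_i$.

All tokens of $V$ have arrived by then. Each has travel at most $R/A$, so its anchor at that moment is within $2R/A$ of $u$. All these anchors are therefore within $R/128$ of $y=y_{\tau_i}(i)$. Also $\rho(y)\ge\rho_i-R/A\ge R/2$.

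The anchor $y$ is not due. This excludes $r(y)=F^{1/p}$, since its own degree is at least one. So $r(y)=\rho(y)/8\ge R/16$, and every token of $V$ counts in the test of whether $y$ is due. Thus $|V|<16^pF/R^p$.

Lemma A.1 now bounds the sum of $d(y_t(i),b_i)^p$ over these tokens by $O(mF)$. Since $d(x_i,y_t(i))\le\sigma_i$, we obtain
$$\mathrm{cost}_t\le C_3\big(mF+\mathrm{cost}_{t_0-1}\big),$$
with $C_3\ge1$ independent of $\Lambda$.

Set $\Lambda=2C_3$. At the first restart, $\mathrm{cost}_{t_0-1}=0$. At a later restart the previous price was at most $F/\Lambda$, so induction gives $\mathrm{cost}_{t_0-1}\le mF$. In both cases $\mathrm{cost}_t\le\Lambda mF$. ∎

*Proof of Theorem 1.* Clusters are never split, and there are at most $m$ slots after each step. The summary has at most $4M$ entries, each with $O(1)$ points and numbers. This gives the memory bound.

Both $\mathrm{OPT}_k(t)$ and $f(t)$ are nondecreasing in $t$. Lemmas A.4 and A.5 therefore give, on every run,
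$$\mathrm{cost}_t\lesssim\frac{m}{m-k+1}\big(\mathrm{OPT}_k(t)+mf(t)\big).$$
Apply parts (b) and (c) of Lemma A.2, together with $\mathrm{OPT}_m\le\mathrm{OPT}_k$. ∎

### A.5 Proof of Theorem 2

Use $m+1$ types of token, located at the points $e_a/\sqrt2$, where the $e_a$ are the standard basis vectors. Distinct types are at distance one. Let $n_{C,a}$ be the number of tokens of type $a$ in cluster $C$, and define
$$\psi_a=\sum_C\max\{0,\,2n_{C,a}-|C|\}.$$
A cluster contributes to $\psi_a$ only if $a$ is its strict majority. So at most $m$ of the numbers $\psi_a$ are positive. The stream always sends a type with $\psi_a=0$. Such a type can be identified from the cached centroids alone.

Adding the new singleton raises that $\psi_a$ to $1$. Merging increases no $\psi_a$, because $\max\{0,\cdot\}$ is subadditive. Hence $\sum_a\psi_a\le m$ after every step.

Any representative is at distance less than $1/2$ from at most one type. Therefore
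$$\mathrm{cost}_n\ge2^{-p}\sum_C\Big(|C|-\max_an_{C,a}\Big)\ge2^{-p-1}\Big(n-\sum_a\psi_a\Big)\ge2^{-p-2}n$$
for $n\ge2m$. Placing centers at the $k$ most frequent types gives $\mathrm{OPT}_k(n)\le n(m-k+1)/(m+1)$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.* Run only the summary, with $m=k+\lceil\ln(n/\eta)\rceil$. By Lemma A.2, with probability at least $1-\eta$, we have $\sum_iL_i(t)^p\lesssim\mathrm{OPT}_k(t)$ for all $t\le n$.

For every $S$, Minkowski's inequality shows that $\phi_t(S)^{1/p}$ and $\big(\sum_id(y_t(i),S)^p\big)^{1/p}$ differ by at most $\big(\sum_iL_i(t)^p\big)^{1/p}$. Restricting centers to the anchors increases the optimum of the weighted summary by a factor of at most $2^p$. It therefore suffices to apply any deterministic constant-factor offline algorithm to the summary. Exhaustive search does this within the stated memory. ∎

*Proof of Corollary 5.* We use a standard second-order estimate of the Jensen gap. Fix $P$ and $q$, and put $u_i=q\cdot x_i$ and $\bar u_i=q\cdot\bar x_i$. The deviations $u_i-\bar u_i$ sum to zero in each cluster, and $\hat\alpha$ is constant on each cluster. Hence
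$$\mathrm{KL}(\hat\alpha\,\|\,\alpha)=\ln(Z/\hat Z).$$

Let $W=\sum_i(u_i-\bar u_i)^2$. Expanding $e^{u_i}$ around $\bar u_i$ gives
$$\tfrac12e^{-\beta}W\le Z-\hat Z\le\tfrac12e^\beta W.$$
Both $Z$ and $\hat Z$ lie in $[te^{-\beta},te^\beta]$, and $(Z-\hat Z)/Z\le\ln(Z/\hat Z)\le(Z-\hat Z)/\hat Z$. Averaging over $q$,
$$\frac{e^{-2\beta}}{2t}\sum_id(x_i,\bar x_i)^2\le\mathcal L(P)\le\frac{e^{2\beta}}{2t}\sum_id(x_i,\bar x_i)^2. \tag{16}$$

The distance $d$ comes from a positive semidefinite quadratic form, so centroids are optimal representatives. The sum in (16) is thus at most $\mathrm{cost}_t$ for $P=P_t$, and its minimum over $|P|\le k$ is $\mathrm{OPT}_k(t)$. Theorem 1(b) gives the upper bound.

For the lower bound, use the stream of Theorem 2 and let $q$ be a uniformly random standard basis vector. All logits are then at most $1$ in absolute value, and $d$ is a multiple of the Euclidean distance. So (16) transfers Theorem 2 to $\mathcal L$ with a loss of at most $e^4$. ∎
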